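# MDS Codes of Every Rate with Order-Optimal Distributed Erasure Decoding for Long Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the least communication needed to decode a maximum distance separable (MDS) code across the processors that hold it. Jeong, Low and Grover left this question open in their work on coded FFT. Each of $P$ processors holds a block of $n$ symbols, any $K$ blocks survive, and the others must be rebuilt in place. We use the one-port $\alpha$-$\beta$ model, in which local arithmetic is free.

For every $K<P$ we construct an MDS array code over $\mathbb C$ that decodes every erasure pattern in at most $(2+o(1))\log_2P$ rounds with bandwidth $(10+o(1))n$. It suffices that $n$ is at least $P\log_2^3P$ and is a multiple of the code's polylogarithmic packet count. Every linear decoder of every MDS code needs $\log_2P-1$ rounds and bandwidth $n$. At constant rate, earlier methods with $O(\log P)$ rounds use bandwidth $\Omega(n\log P)$. For $P-K\le P^{1/2+o(1)}$ we attain $(1+o(1))\log_2P$ rounds and bandwidth $(2+o(1))n$, which is asymptotically optimal for so few rounds. As a consequence, a coded FFT can use $\Theta(K)$ parity processors and decode its output in place, with $O(\log K)$ extra rounds and vanishing relative bandwidth overhead.

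## I. Introduction

Large Fourier transforms are computed on many processors at once. The usual "transpose" algorithm alternates local FFTs with all-to-all exchanges, so a single failed or slow processor holds up all the others.

Jeong, Low and Grover [1] protect this algorithm by adding $r=P-K$ parity processors to $K$ systematic ones. Their system has no master, so coding itself requires communication. With $n$ symbols per processor, their encoder costs

$$2\big(\lceil\log_2K\rceil\,\alpha+rn\,\beta\big),$$

where $\alpha$ is the startup time of a message and $\beta$ is the time per symbol. The transposes use bandwidth of order $n\log K$, so the bandwidth of encoding is negligible when $r=o(\log K)$.

Their analysis leaves out the final decoding. In [1, Remark 2] they observe that an application such as filtering needs the output decoded in place, and they ask what this costs. Decoding is more demanding than encoding. An encoder applies one matrix, which can be designed to be cheap. A decoder must be able to apply any of $\binom PK$ matrices, all determined by the same code.

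In this work we construct MDS codes for which all of these matrices are cheap at once. Rebuilding any number of lost blocks then costs only a constant times as much as computing one checksum.

The closest earlier results concern decentralized encoding. Write $m=\min\{K,r\}$. Wang and Raviv [2], [3] apply an arbitrary coefficient matrix in $O(\log P)$ rounds with bandwidth $O(n\sqrt m)$. For Reed–Solomon codes with suitable parameters they reach $O(n\log m)$. One can also decode any scalar MDS code by transposing the data, decoding locally, and transposing back, as in cooperative repair from exactly $K$ helpers [4]. With the all-to-all algorithms of Bruck et al. [5], this takes bandwidth $\Theta(n\log P)$ in $O(\log P)$ rounds, and it reaches bandwidth $O(n)$ only in $P^{\Omega(1)}$ rounds. Thus, at constant rate and with $O(\log P)$ rounds, each of these methods uses bandwidth of at least the same order as the FFT.

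Two lines of work in coding theory supply our ingredients. Superconcentrators with generic coefficients give MDS codes with small encoding circuits [6], [7], but they give no such bound for the inverses that a decoder needs. Alon, Edmonds and Luby [8] spread symbols along an expander and protect them with short codes, but the resulting codes are only nearly MDS. We use their spreading step and then perturb the code by a low-rank matrix. The perturbation makes the code exactly MDS, and only a small sketch of the data has to be processed globally.

Our contributions are as follows. The upper bounds hold over any infinite field, for blocks consisting of polylogarithmically many packets of at least $P$ symbols each. The lower bounds hold for linear algorithms.

- For every $K<P$ we give an MDS code that decodes every erasure pattern in at most $(1+o(1))\log_2\max\{P,m^2\}$ rounds with bandwidth $(10+o(1))n$. The total cost is within a factor $10+o(1)$ of optimal for all $\alpha$ and $\beta$ (Theorems 6 and 11).
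- For $m=o(P/\log P)$ we lower the bandwidth to $(2+o(1))n$. For $m\le P^{1/2+o(1)}$ the number of rounds is then asymptotically optimal, and so is the bandwidth among algorithms with at most $2\log_2P-4$ rounds.
- For FFTs with power-of-two sizes, we extend the range of negligible bandwidth overhead from $r=o(\log K)$ to $r=O(K)$, with all decoding included (Corollary 12). As in [1], the number of extra rounds is $O(\log K)$.

## II. System Model and Preliminaries

Logarithms are to base 2, and $[P]=\{1,\dots,P\}$. Throughout, $P\ge3$, $1\le K<P$, $r=P-K$ and $m=\min\{K,r\}$.

### A. Distributed Computing Model

There are $P$ nodes, with no master and no shared memory. Symbols lie in an infinite field $\mathbb F$, which is $\mathbb C$ for the FFT. Each node stores a *block* of $n=D\ell$ symbols, divided into $D$ *packets* of length $\ell$.

A *$(P,K)$ MDS code* is a subspace $\mathcal C\subseteq(\mathbb F^D)^P$ whose projection onto any $K$ blocks is a bijection. In particular, it is systematic in the first $K$ blocks. We call its $PD$ coordinates *positions*. Each position holds a packet. The code, and every matrix below, acts separately on each of the $\ell$ coordinates of the packets.

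### B. Fault Model

A failed node loses its whole block. It is then restarted or replaced, and takes part in communication with empty memory. The set of failed nodes is known to all nodes, and no failure occurs during communication.

**Definition 1 (Restore).** Let $S\subseteq[P]$ with $|S|=K$. In *restore$(S)$*, the nodes of $S$ start with their blocks of a codeword and the other nodes start with nothing. At the end, every node must hold its own block.

Encoding is the case $S=[K]$. If more than $K$ nodes survive, any $K$ of them may serve as $S$.

### C. Communication Model

We use the model of [1]. The network is fully connected and works in rounds. In one round, a node sends at most one message and receives at most one. Let $C_1$ be the number of rounds. The *bandwidth* $C_2$ is the sum, over all rounds, of the length of the longest message in that round. The cost is

$$C_1\alpha+C_2\beta .$$

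Local computation is not charged. An algorithm is *linear* if its schedule does not depend on the data and every message and output is a linear function of what the node holds. All our algorithms are linear.

We use two standard operations on $t$ nodes, where $t$ is a power of two. Each takes $\log t$ rounds, one for each dimension of a hypercube.

- *Recursive doubling* gives every node the sum of the nodes' vectors. Each message is one vector.
- *All-to-all* gives the $i$-th node the $i$-th of $t$ equal parts of every node's data. Each message is half of a node's data [5].

### D. Distributed FFT Algorithm

The transpose algorithm views an input of length $N=N_1N_2$ as an $N_1\times N_2$ array, with $n=N/K$ symbols on each of $K$ nodes. A first transpose gives each node $N_1/K$ rows, and the nodes transform their rows. A second transpose gives each node $N_2/K$ columns. The nodes multiply by twiddle factors and transform their columns.

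Following [1], we take $N_1,N_2=\Theta(\sqrt N)$ and $K=o(\sqrt N)$, and we allow failures during the two local FFT stages. The baseline is the cost of two minimum-round transposes,

$$2\log K\,\alpha+n\log K\,\beta. \tag{1}$$

### E. Expanders and Generic Matrices

**Theorem 1 (Marcus, Spielman and Srivastava [9]).** *For every $P$ and every $d\ge3$ there are permutations $\pi_1,\dots,\pi_d$ of $[P]$ such that the sum $A$ of their permutation matrices satisfies $\|Af\|_2\le2\sqrt d\,\|f\|_2$ for every real vector $f$ whose entries sum to zero.*

For $X,Y\subseteq[P]$, let $e(X,Y)$ count the pairs $(i,j)$ with $i\in X$ and $\pi_j(i)\in Y$. Splitting the indicator vectors into constant and zero-sum parts gives the usual mixing inequality

$$e(X,Y)\le \frac{d|X||Y|}{P}+2\sqrt{d|X||Y|}. \tag{2}$$

In a *hop of degree $d$*, every node divides its packets into $d$ equal parts, and in round $j$ node $i$ sends part $j$ to node $\pi_j(i)$. A hop takes $d$ rounds, and its bandwidth is the amount of data on one node.

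Finitely many nonzero polynomials over $\mathbb F$ can be made nonzero simultaneously. We call such a choice of their variables *generic*.

**Definition 2.** A matrix is *$s$-independent* if every set of at most $s$ of its columns is linearly independent.

We write $W_Z$ for the submatrix of $W$ with columns in $Z$. For a vector $v$, we write $v\mathbf 1_Z$ for the vector that equals $v$ on $Z$ and is zero elsewhere.

## III. MDS Codes for Distributed Decoding

Our codes are built from an $s$-independent matrix $W$ with $PD$ columns. We think of $Wx$ as a sketch of $x$. Their decoders use only one global operation.

**Definition 3 (Sketch-multiply).** Assign $D$ columns of $W$ to each node, and let $\nu\in\{1,2\}$. The input of *sketch-multiply* consists of vectors of packets $x_1,\dots,x_\nu$, with each node holding the entries for its own columns. For a given linear map $\Lambda$, put

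$$(g_1,\dots,g_\nu)=\Lambda(Wx_1,\dots,Wx_\nu).$$

The output is $W^Tg_1,\dots,W^Tg_\nu$, distributed in the same way as the input.

In Section IV we construct a matrix $W$ for which this operation is cheap for every $\Lambda$. In this section, $U$ denotes the set of $KD$ positions that belong to the surviving nodes $S$.

### A. Codes of Arbitrary Rate

Fix $d\ge3$, and set

$$D=d^3,\qquad s=\Big\lfloor\min\{2mD,\;5P\sqrt D\}\Big\rfloor. \tag{3}$$

Label the positions of each node by triples $(j_1,j_2,j_3)\in[d]^3$. The *hub* of position $(i;j_1,j_2,j_3)$ is the node $\pi_{j_3}\pi_{j_2}\pi_{j_1}(i)$. Every node is the hub of exactly one position with each label. Three hops of degree $d$ move all packets to their hubs, in $3d$ rounds and with bandwidth $3n$.

Choose integers $\kappa_u\in\{\lfloor KD/P\rfloor,\lceil KD/P\rceil\}$, for $u\in[P]$, whose sum is $KD$. On the $D$ positions with hub $u$, place a Reed–Solomon code of dimension $\kappa_u$. Let $\mathcal C_0$ be the direct sum of these $P$ short codes.

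Any set $B$ containing exactly $\kappa_u$ positions of each hub $u$ is an *information set* of $\mathcal C_0$: every assignment of values on $B$ extends to a unique codeword. The set $U$ need not be an information set, because some hubs receive too few surviving packets and others too many. It is, however, close to one.

**Lemma 2.** *For every $S$ there is an information set $B$ of $\mathcal C_0$ with $|U\triangle B|\le s$.*

*Proof.* Let $f_u$ be the number of positions of $U$ with hub $u$, so that $f=A^3\mathbf 1_S$. At hub $u$, choose $\kappa_u$ positions that either contain these $f_u$ positions or are contained in them. This defines $B$, and $|U\triangle B|=\sum_u|f_u-\kappa_u|$.

The vector $\mathbf 1_S-(K/P)\mathbf 1$ has sum zero and norm at most $\sqrt P/2$. Theorem 1 and the Cauchy–Schwarz inequality give

$$\sum_u\Big|f_u-\frac{KD}{P}\Big|\le\sqrt P\cdot(2\sqrt d)^3\cdot\frac{\sqrt P}{2}=4P\sqrt D .$$

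Hence $|U\triangle B|\le4P\sqrt D+P\le5P\sqrt D$.

Since $|U|=|B|$, the sets $U\setminus B$ and $B\setminus U$ have equal size. The first has at most $KD$ elements and the second at most $rD$. Hence also $|U\triangle B|\le2mD$. ∎

Now let $W$ be $s$-independent, with the column of each position assigned to its hub. For a square matrix $\Gamma$, define

$$\mathcal C=\{c:\;c+W^T\Gamma Wc\in\mathcal C_0\}. \tag{4}$$

The perturbation does not add parity checks, so it costs no rate. We show that one choice of it corrects the imbalance for all sets $S$ simultaneously.

**Theorem 3.** *After multiplying the columns of $W$ by suitable nonzero scalars, one can choose $\Gamma$ so that $\mathcal C$ is a $(P,K)$ MDS code.*

*Proof.* Let $H_0$ be a parity-check matrix of $\mathcal C_0$ with $rD$ rows. For a diagonal matrix $\Delta$, put

$$M=I+\Delta W^T\Gamma W\Delta .$$

Fix $S$. The columns of $H_0M$ outside $U$ form a square matrix, whose determinant is a polynomial in the entries of $\Delta$ and $\Gamma$. We show that this polynomial is nonzero.

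Take $B$ from Lemma 2 and let $Z=U\triangle B$. Set the diagonal of $\Delta$ to 1 on $Z$ and to 0 elsewhere. Since $|Z|\le s$, the matrix $W_Z$ has a left inverse $L$. For any matrix $\Theta$ indexed by $Z\times Z$, the choice $\Gamma=L^T\Theta L$ makes $M-I$ equal to $\Theta$ on $Z\times Z$ and zero elsewhere.

We can therefore make $M$ a permutation matrix that exchanges $U\setminus B$ with $B\setminus U$ and fixes all other positions. The columns of $H_0M$ outside $U$ are then the columns of $H_0$ outside $B$. These are independent, because $B$ is an information set.

Choose $\Delta$ and $\Gamma$ generically, so that $\det\Delta$ and all $\binom PK$ of these determinants are nonzero. Then, for every $S$, each assignment of values on $U$ extends uniquely to a vector in $\ker(H_0M)$. This kernel is the code (4) with $W\Delta$ in place of $W$. ∎

Scaling columns preserves $s$-independence and is a local operation in sketch-multiply. We continue to write $W$ for the scaled matrix.

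Given $S$, fix $B$ as in Lemma 2. Let $Gv$ denote the word of $\mathcal C_0$ that agrees with $v$ on $B$. Each hub can compute its part of $Gv$ from its part of $v$.

**Algorithm 1 (Restore$(S)$ for the code (4)).** Let $c$ be the codeword and let $y=c\mathbf 1_U$. The nodes outside $S$ begin with zero packets.

1. Move $y$ to the hubs.
2. At the hubs, compute the tentative word $\hat c=Gy$ and the discrepancy $\rho=(\hat c-y)\mathbf 1_U$.
3. Run sketch-multiply on $(\hat c,\rho)$ with the map $\Lambda_S$ of Theorem 4. Call the outputs $W^Tg$ and $W^Tg'$.
4. At the hubs, put $\xi=(W^Tg')\mathbf 1_{B\setminus U}$ and compute $G(y+\xi+W^Tg)-W^Tg$.
5. Return the resulting packets to their own nodes by reversing Step 1.

**Theorem 4.** *For every $S$ there is a linear map $\Lambda_S$ with which Algorithm 1 returns $c$, for all $c\in\mathcal C$.*

*Proof.* Suppose first that Steps 3 and 4 produce

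$$g=\Gamma Wc,\qquad \xi=c\mathbf 1_{B\setminus U}. \tag{5}$$

Then $c+W^Tg$ lies in $\mathcal C_0$ by (4), and it agrees on $B$ with $y+\xi+W^Tg$. It therefore equals $G(y+\xi+W^Tg)$, and Step 4 returns $c$.

It remains to obtain (5) from the sketches. The pair in (5) and the pair $(W\hat c,W\rho)$ are both linear functions of $c\in\mathcal C$. We show that the first vanishes whenever the second does.

Assume $W\hat c=0$ and $W\rho=0$. The vector $\rho$ is supported on $U\setminus B$, which has at most $s$ elements, so $\rho=0$. Thus $\hat c$ agrees with $c$ on $U$. Also $\hat c+W^T\Gamma W\hat c=\hat c\in\mathcal C_0$, so $\hat c\in\mathcal C$. The MDS property gives $c=\hat c$. Hence $\Gamma Wc=0$, and on $B\setminus U$ we have $c=\hat c=y=0$.

It follows that the pair in (5) is a linear function of $(W\hat c,W\rho)$. Finally, $W_{B\setminus U}$ has independent columns, so its transpose is onto. We can thus choose $g'$, linearly in $\xi$, with $(W^Tg')\mathbf 1_{B\setminus U}=\xi$. Let $\Lambda_S$ send $(W\hat c,W\rho)$ to $(g,g')$, extended linearly to all pairs of sketches. ∎

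### B. Codes of Very High or Very Low Rate

When $m$ is much smaller than $P$, a short sketch can determine $m$ whole blocks, and hubs are unnecessary. Here $D$ is arbitrary, and each column of $W$ is assigned to the node that owns its position.

**Theorem 5.** *If $W$ is $mD$-independent, there is a $(P,K)$ MDS code for which every restore$(S)$ is a single sketch-multiply with $\nu=1$.*

*Proof.* For the set $Z$ of positions of any $m$ nodes, $W_Z$ has full column rank. Choose a matrix $\Gamma$ with $mD$ rows generically, so that all the matrices $\Gamma W_Z$ are invertible. For a codeword $c$, let $y=c\mathbf 1_U$.

If $m=r$, take $\mathcal C=\ker(\Gamma W)$, which is MDS. Let $Z$ be the set of lost positions. The lost values equal $-(\Gamma W_Z)^{-1}\Gamma Wy$, a linear function of $Wy$. Since $W_Z^T$ is onto, they can be written as $W_Z^T\Lambda Wy$.

If $m=K$, take $\mathcal C$ to be the row space of $\Gamma W$, which is also MDS. Write $c=W^T\Gamma^Tv$. The vector $v$ is a linear function of $y$. Since $W_U$ is injective, $y$ is a linear function of $Wy$. Hence $c=W^T\Lambda Wy$ for a suitable $\Lambda$. ∎

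## IV. Communication Cost of Decoding

We begin with a lower bound. We then construct $W$, and finally compare the resulting cost with the lower bound and with the cost of the FFT.

The lower bound is a cut argument. Tradeoffs of this kind between rounds and bandwidth were studied for broadcast in [10].

**Theorem 6.** *For every $(P,K)$ MDS code and every $S$, a linear algorithm for restore$(S)$ satisfies*

$$C_1\ge\lceil\log(P-m)\rceil\ge\log P-1,\qquad C_2\ge n.$$

*If $C_1\le2\log P-4$, then $C_2\ge2n$.*

*Proof.* Let $\tau=\lceil\log(P-m)\rceil-1$, so that $2^\tau<\max\{K,r\}$. Consider any window of at most $\tau$ consecutive rounds. We claim that the rounds outside the window contribute at least $n$ to $C_2$.

Through chains of messages within the window, a node reaches at most $2^\tau$ nodes and is reached by at most $2^\tau$ nodes. Hence there are $i\in S$ and $j\notin S$ such that $i$ does not reach $j$ within the window. Set all surviving blocks except that of $i$ to zero. By the MDS property, the block of $j$ is then an injective function of the $n$ symbols of $i$.

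The messages that $i$ sends before the window determine the states of all other nodes at the start of the window. They therefore determine the state of $j$ at its end. Together with the messages that $j$ receives after the window, they determine the output of $j$. These two sets of messages contain at least $n$ symbols in total, and at most one message from each round. This proves the claim.

The empty window gives $C_2\ge n$. No window can contain all the rounds, so $C_1>\tau$. If $C_1\le2\log P-4\le2\tau$, divide the rounds into two windows. Each is the complement of the other, so each contributes at least $n$. ∎

We build $W$ as a product of sparse matrices. Call a pattern of allowed matrix entries *$s$-concentrating* if every set of at most $s$ columns can be matched to distinct rows through allowed entries.

A product of generic matrices with $s$-concentrating patterns is $s$-independent. Indeed, given at most $s$ columns, follow matchings through the factors, setting the matched entries to 1 and all others to 0. The given columns of the product become distinct unit vectors, so one of their maximal minors is a nonzero polynomial. This is the standard argument behind [6], [7].

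We use two kinds of factor. The first reduces the data on each node by a factor $a$ while sending each packet only once. It places checks at both ends of every edge of an expander, as in the codes of [11], [12].

**Lemma 7 (Shrinking).** *Let $a\ge2$ be an integer, and let each node hold $w$ packets, where $16a^2$ divides $w$. Perform a hop of degree $16a^2$. Let each node form $w/(2a)$ linear combinations of the packets it sent and $w/(2a)$ linear combinations of the packets it received. The pattern of this map is $s$-concentrating for every $s\le Pw/(2a^2)$.*

*Proof.* We check Hall's condition. Let $Z$ be a set of at most $s$ packets, with set of senders $X$ and set of receivers $Y$. Put $v=|X|+|Y|$. The columns in $Z$ meet $vw/(2a)$ rows.

If $v\ge P/a$, this number is at least $s$. Otherwise we use (2). Each edge carries $w/(16a^2)$ packets and $|X||Y|\le v^2/4$, so

$$|Z|\le\frac{w}{16a^2}\,e(X,Y)\le vw\Big(\frac{v}{4P}+\frac1{4a}\Big)\le\frac{vw}{2a}.\qquad∎$$

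The transpose of a shrinking map costs one reversed hop. Each receiver computes its contribution to each of its $w$ packets and sends it back, and the sender adds its own contribution.

The second kind of factor reduces the number of blocks. It is a random concentrator in the sense of Pinsker [13].

**Lemma 8 (Merging).** *Suppose $b$ divides $h$ and $h\ge16sb^2$. Divide $[h]$ into groups of size $b$. There are permutations $\sigma_1,\sigma_2,\sigma_3$ of $[h]$ such that, for every $X\subseteq[h]$ with $|X|\le s$, the set $\sigma_1(X)\cup\sigma_2(X)\cup\sigma_3(X)$ meets at least $|X|$ groups.*

*Proof.* Choose the permutations independently and uniformly. One of them maps a given set of size $v$ into $v$ given groups with probability at most $(vb/h)^v$. The probability that the conclusion fails is therefore at most

$$\sum_{v=1}^s\binom hv\binom{h/b}{v}\Big(\frac{vb}{h}\Big)^{3v}\le\sum_{v=1}^s\Big(\frac{e^2vb^2}{h}\Big)^v\le\sum_{v\ge1}\Big(\frac{e^2}{16}\Big)^v<1.\qquad∎$$

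We now combine the two. As the number of blocks decreases, we use the freed nodes to hold copies of the sketch. These copies reduce the number of rounds needed to apply $\Lambda$.

**Theorem 9.** *Let $a\ge2$, $k\ge1$ and $s\ge1$ be integers such that $16a^{k+1}$ divides $D$ and $s\le PD/(2a^{k+1})$. There is an $s$-independent matrix $W$ with $PD$ columns for which, whenever $\ell\ge P$, every sketch-multiply can be done with*

$$C_1\le\log\max\{P,s^2\}+32a^2k+O(\sqrt{\log P}),$$

$$C_2\le\frac{2\nu a}{a-1}\,n+O\Big(\frac{n\log P}{a^k}\Big).$$

*The implied constants are absolute, and the schedule does not depend on $\Lambda$.*

*Proof.* Let $Q$ be the largest power of two not exceeding $P$, and let $b=2^{\lceil\sqrt{\log P}\rceil}$. Let $J\ge0$ be the largest integer with

$$Q/b^J\ge\max\{\sqrt Q,\;16sb\},$$

or let $J=0$ if there is none. Put $R=Q/b^J$. In both cases $R$ is a power of two, and

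$$\sqrt Q\le R\le Q,\qquad R<b\max\{\sqrt Q,16sb\},\qquad J\le\sqrt{\log P}. \tag{6}$$

We describe the algorithm for $\nu=1$. For $\nu=2$, corresponding packets of the two vectors travel together, which doubles each message.

*Step 1: shrinking.* Apply Lemma 7 with $w=D,D/a,\dots,D/a^{k-1}$ in turn. The hypotheses on $D$ and $s$ make each application valid. Every node is left with $D/a^k$ packets.

*Step 2: folding.* In one round, each node $Q+i$ passes its packets to node $i$. After padding with zeros, each of the first $Q$ nodes holds a block of $2D/a^k$ packets. This step only relabels packets.

*Step 3: merging.* We perform $J$ merges and maintain the following invariant. After $j$ merges, the current vector has $Q/b^j$ blocks. The $Q$ nodes form $b^j$ *teams*, and each team holds a complete copy of the vector, one block per node.

Suppose a merge starts with teams of size $h$. Then $h\ge bR\ge16sb^2$, so Lemma 8 applies. Every team does the following.

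- In three rounds, its $v$-th node sends its block to its nodes $\sigma_1(v),\sigma_2(v),\sigma_3(v)$.
- Each node multiplies the received packets by coefficients and adds the three blocks. All teams use the same coefficients.
- Each group of $b$ nodes sums its blocks by recursive doubling. The group sums form the new vector.
- The team splits into $b$ teams, each containing one node from every group.

Apply Lemma 8 and Hall's theorem separately to each packet index within a block. This shows that the pattern of a merge is $s$-concentrating.

Let $W$ be the product of the maps in Steps 1–3, with generic coefficients. It is $s$-independent. There are now $\theta=Q/R$ teams, and each holds $z=Wx$.

*Step 4: applying $\Lambda$.* Let $t=R/\theta=R^2/Q$. By (6), $t$ is a power of two with $1\le t\le P$. Divide $z$ into $\theta$ segments $z_1,\dots,z_\theta$ of $t$ blocks each, and divide $\Lambda$ into the corresponding submatrices $\Lambda_{pq}$.

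In team $p$, the $t$ nodes holding $z_q$ compute $\Lambda_{pq}z_q$ as follows. They pad the packets to a length divisible by $t$, which at most doubles them because $\ell\ge t$. An all-to-all gives each of these nodes a $1/t$ share of the coordinates of every packet of $z_q$. Each node applies $\Lambda_{pq}$ to its coordinates, and a second all-to-all reassembles the packets.

In one more round, these nodes send the result to the nodes responsible for segment $p$ in team $q$. Team $q$ now holds the vector $(\Lambda_{pq}z_q)_p$. The sum of the teams' vectors is $\Lambda z$.

*Step 5: applying $W^T$.* Go through the merges in reverse order. For each merge, reunite the $b$ teams that came from one parent team. Each group sums its blocks by recursive doubling. Each node then multiplies this sum by the three sets of coefficients it used in Step 3, and returns the results along $\sigma_1^{-1},\sigma_2^{-1},\sigma_3^{-1}$. The recipients add what they receive.

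The parent team now holds the transposed merge applied to the sum of the vectors of its $b$ teams. By induction, after $J$ such steps the single remaining team holds the transpose of the map of Step 3 applied to $\Lambda z$. Reverse the folding and apply the transposed shrinking maps. The result is $W^T\Lambda Wx$.

*Cost.* The shrinking maps and their transposes take $32a^2k$ rounds. Their bandwidth is at most $2\nu n(1+1/a+1/a^2+\cdots)=2\nu an/(a-1)$. The number of other rounds is

$$2+2J(3+\log b)+2\log t+1=2\log R+6J+3,$$

where we used $J\log b=\log(Q/R)$ and $t=R^2/Q$. By (6), this is at most $\log\max\{P,s^2\}+O(\sqrt{\log P})$, and it is also $O(\log P)$. Every message in these rounds has at most $2\nu n/a^k$ symbols. ∎

**Corollary 10.** *Let $a\ge2$ and $d$ be powers of two, and let $k\ge1$ satisfy $10a^{k+1}\le d^{3/2}$. For every $K<P$ there is a $(P,K)$ MDS code with $D=d^3$ for which, whenever $\ell\ge P$, every restore$(S)$ can be done with*

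$$C_1\le\log\max\{P,m^2\}+O\big(d+a^2k+\sqrt{\log P}\big),$$

$$C_2\le\Big(6+\frac{4a}{a-1}\Big)n+O\Big(\frac{n\log P}{a^k}\Big).$$

*Proof.* Take $s$ from (3). Then $s\le5P\sqrt D\le PD/(2a^{k+1})$. The number $16a^{k+1}$ is a power of two not exceeding $D$, so it divides $D$. Take $W$ from Theorem 9 and the code from Theorem 3.

Steps 1 and 5 of Algorithm 1 together use $6d$ rounds and bandwidth $6n$. Step 3 is a sketch-multiply with $\nu=2$. Since $s\le2mD$, we have $\log s^2\le\log m^2+O(\log d)$. ∎

Choosing the parameters gives our main theorem.

**Theorem 11.** *Let $P\to\infty$, and let $K=K(P)$ satisfy $1\le K<P$. Over any infinite field there is a $(P,K)$ MDS code with $D\le\log^3P$ packets per block such that, for every $n=D\ell$ with $\ell\ge P$, every restore$(S)$ can be done with*

$$C_1\le\log\max\{P,m^2\}+O(\log^{3/4}P),\qquad C_2\le(10+o(1))\,n.$$

*If $m=o(P/\log P)$, the constant 10 can be replaced by 2. In both cases the communication schedule is the same for all $S$.*

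*Proof.* In Corollary 10, take powers of two $d=\Theta(\log^{3/4}P)$ and $a=\Theta(\log\log P)$. Let $k$ be the largest integer with $10a^{k+1}\le d^{3/2}$. Then

$$a^k>\frac{d^{3/2}}{10a^2},\qquad \frac{\log P}{a^k}=O\big(a^2\log^{-1/8}P\big)=o(1).$$

Also $a^2k=O((\log\log P)^3)$ and $D=\Theta(\log^{9/4}P)$. This proves the first claim.

Now suppose $m=o(P/\log P)$. Choose integers $a\to\infty$ with $a\le\log\log P$ and $2a^3m\log P\le P$. Let $k$ be the least integer with $a^k\ge a\log P$, so that $a^{k+1}<a^3\log P$. Put $D=16a^{k+1}$ and $s=mD$. Then $s\le PD/(2a^{k+1})$, and $D\le\log^3P$ for large $P$. Theorems 5 and 9 give the stated bound on $C_1$, together with $C_2\le(2+O(1/a))n$.

In both constructions, $S$ affects only the local computations. ∎

By Theorem 6, the cost in Theorem 11 is within a factor $10+o(1)$ of that of any linear decoder of any MDS code, for all $\alpha$ and $\beta$. If $m\le P^{1/2+o(1)}$, the cost is

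$$(1+o(1))\big(\log P\,\alpha+2n\,\beta\big).$$

Theorem 6 shows that the coefficient of $\alpha$ is asymptotically optimal, and that the coefficient of $\beta$ cannot be lowered below $2n$ without nearly doubling the number of rounds.

We now return to the FFT.

**Corollary 12.** *In the setting of Section II-D, let $N_1,N_2,K$ be powers of two, with $K\to\infty$ and $K<P=O(K)$. There is a coded FFT that tolerates any $P-K$ failures in each local FFT stage and leaves the decoded output on the systematic nodes. Its communication cost exceeds (1) by*

$$O(\log K)\,\alpha+o(n\log K)\,\beta .$$

*If $N\ge K^2\log^5K$, the extra bandwidth is $O(n)$.*

*Proof.* Run the transpose algorithm on the systematic nodes. Encode immediately before each local FFT stage, and restore from $K$ successful nodes immediately after it. This adds four restore operations.

Let $d$ be the largest power of two such that $d\le\log^{3/4}P$ and $d^3\le\min\{N_1,N_2\}/K$. Since $K=o(\sqrt N)$, we have $d\to\infty$. The number $D=d^3$ divides both $N_1/K$ and $N_2/K$. We can therefore form packets from whole rows in the first stage and from whole columns in the second. A local FFT stage then applies the same linear map to every packet, so it takes codewords to codewords.

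The packet length satisfies $\ell=n/D\ge\max\{N_1,N_2\}\ge P$ for large $K$. Apply Corollary 10 with $a=2$ and the largest admissible $k$. Each restore takes $O(\log K)$ rounds and has bandwidth

$$14n+O\big(n\log K/d^{3/2}\big)=o(n\log K).$$

If $N\ge K^2\log^5K$, then $d=\Theta(\log^{3/4}P)$ and this bandwidth is $O(n)$. ∎

**Remark 1.** As in [1], the extra rounds are of the same order as those of the transposes. The total overhead is negligible compared with (1) when $\alpha=o(n\beta)$. By Theorem 6, a final restore cannot be done in $o(\log K)$ rounds.

**Remark 2.** If failed nodes are not replaced, each survivor can simulate at most $\lceil P/K\rceil$ nodes, including itself. The messages of one round then form a bipartite multigraph of maximum degree at most $\lceil P/K\rceil$. By König's edge-coloring theorem, $C_1$ and $C_2$ grow by at most this factor. The lost blocks are rebuilt on the survivors that simulate their owners.

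**Remark 3.** The constructions avoid the zeros of finitely many polynomials, so they also work over all sufficiently large finite fields. Over $\mathbb C$ they assume exact arithmetic, and we make no claim about conditioning. The maps $\Lambda_S$ are computed from the code and $S$ by linear algebra, which the model does not charge.

## V. Future Work

At constant rate, our bounds leave a factor of 2 in the number of rounds. We do not know whether $(1+o(1))\log P$ rounds and bandwidth $O(n)$ are achievable together there, nor what the best constant in the bandwidth is. Our codes also mix the packets within a block, and it is open whether a scalar code such as Reed–Solomon can be decoded as cheaply. For floating-point use, the next step is to find explicit, well-conditioned coefficients.
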